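# Sensing, Memory and the Size of Interaction Areas in Decentralized MDPs with Sparse Interactions

Claude

*Autonomous unpublished manuscript*

**Keywords:** decentralized Markov decision process, sparse interaction, interaction area, collision avoidance

## Abstract

In a decentralized sparse-interaction MDP, agents share information only inside designated interaction areas. We ask how large these areas must be for the team to compete with a fully observable one, and whether remembering the other agent can replace seeing it. We answer both questions for two robots that wander on an $L\times L$ map, pay for steering and for colliding, and see each other within distance $R$. We normalize the long-run cost so that ignoring the other robot costs 1. With full observability, the optimal cost is $\Theta(1/\log L)$. If the robots use no memory outside the interaction area, it is $\Theta(1/\log(R+2))$. Over all decentralized policies, it is

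$$\Theta\left(\frac{1}{\log(R+2)+\log\log L}\right).$$

Hence a constant-factor guarantee requires a radius polynomial in $L$, and unlimited memory is worth as much as a radius of $\log L$. The phenomenon is specific to the plane. In every other dimension, a constant factor is attained with no sensing at all.

## 1 Introduction

Planning for a team of agents with partial observability is intractable in general [2]. Many teams, however, interact only rarely. Melo and Veloso [9] capture this in the decentralized sparse-interaction MDP (Dec-SIMDP). The states in which agents affect one another are surrounded by *interaction areas*, where the agents communicate freely. Everywhere else, each agent sees only its own state.

In the navigation experiments of [9], small areas suffice to perform almost as well as the associated fully observable multiagent MDP (MMDP). Two kinds of policy are compared there. The IDMG method [12] disregards the other robot outside the areas, while LAPSI and MPSI keep track of it through a belief. The authors observe that the choice of areas strongly affects performance, and that tracking can help.

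This suggests two questions about the model itself. *How large must an interaction area be? And how much of it can be replaced by memory?* Discounted error bounds [4, 5] do not answer them, since these bounds become vacuous when the planning horizon is long compared with the radius of the area.

In this paper we consider the simplest map, an open floor with no walls or doorways. Two robots move randomly, and they may steer, at a cost, to avoid being in the same cell. Only one joint state in $L^2$ is an interaction state. One might therefore expect an area of fixed radius to be nearly optimal. We show that it loses an unbounded factor, however the robots plan.

We make two contributions. First, we determine the optimal cost up to constants for every radius, with and without memory. The lower bound with memory covers arbitrary history-dependent policies, including those that draw inferences from *not* having met. Second, we give a simple policy that attains the full benefit of memory. It notices only actual collisions, and it remembers only where and when the last one occurred.

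## 2 Decision Theoretic Models

We briefly recall the models we need and fix our notation.

### 2.1 MDPs with Steering Costs

A robot moves on the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^d$. We write $|z|$ for the Euclidean length of the shortest representative of $z\in\mathbb T$. The possible moves are $\mathcal E=\{0,\pm e_1,\dots,\pm e_d\}$. The robot's own task is described by a preferred distribution over moves,

$$p(0)=\tfrac12,\qquad p(\pm e_i)=\tfrac1{4d}.$$

An action is a distribution $u$ on $\mathcal E$, from which the next move is drawn. As in linearly solvable MDPs [13], its cost is

$$\kappa(u)=\sum_{e\in\mathcal E}u(e)\log\frac{u(e)}{p(e)}.$$

A robot that chooses $u=p$ is *passive*. This is the optimal policy for a robot that is alone.

### 2.2 MMDPs and Dec-SIMDPs

In an MMDP, the agents share a cost function and all of them observe the joint state. A two-agent Dec-SIMDP [9] consists of one MDP per agent, together with interaction areas containing the joint states where the agents are coupled. Each agent always knows its own state and whether the team is in an area. Inside an area, the agents may exchange their entire histories. Granting full observability everywhere gives the *associated MMDP*, whose optimal cost is a lower bound for the Dec-SIMDP.

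## 3 Navigation on an Open Map

We now combine two such robots into a team.

**Definition 3.1 (Open map).** *Two robots start in the same cell of $\mathbb T$. At time $t$ they occupy cells $X_t,Y_t$, choose actions $u_t,v_t$, and move independently. With $Z_t=X_t-Y_t$, the team pays*

$$\ell_t=\kappa(u_t)+\kappa(v_t)+\mathbb I\{Z_t=0\}.$$

*The interaction area is $\{(x,y):|x-y|\le R\}$, for an integer $0\le R\le L$. The cost of a policy is*

$$J=L^d\limsup_{n\to\infty}\frac{K_n}{n},\qquad\text{where}\quad K_n=\mathbb E\sum_{t<n}\ell_t .$$

Two passive robots collide a fraction $L^{-d}$ of the time, so their cost is $J=1$. All policies may use a clock and a common random seed that is independent of the motion noise.

**Definition 3.2 (Reactive policy).** *A decentralized policy is* reactive *if, outside the interaction area, each robot's action depends only on its current cell, the clock and the seed.*

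IDMG produces reactive policies. LAPSI and MPSI, in general, do not. We write $J^{\rm re}_R$, $J_R$ and $J_{\rm M}$ for the infimum of $J$ over reactive policies, all decentralized policies, and MMDP policies, respectively. Then

$$J_{\rm M}\le J_R\le J^{\rm re}_R\le 1 .$$

## 4 The Cost of Local Coordination

In this section we determine the order of these three quantities. We write $A\asymp B$ if $A/B$ lies between positive constants depending only on $d$, for all sufficiently large $L$ and all $0\le R\le L$. Each theorem is followed by an outline, and the complete proofs are in Appendix A.

### 4.1 Full Observability

We begin with the benchmark.

**Theorem 4.1.** *If $d=2$, then $J_{\rm M}\asymp1/\log L$. If $d=1$, then $J_{\rm M}\asymp J^{\rm re}_0\asymp 1/L$. If $d\ge3$, then $J_{\rm M}\asymp J^{\rm re}_0\asymp1$. For $d\ne2$, the upper bounds are attained by policies in which neither robot uses any observation of the other.*

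*Proof.* Let $L^dh(z)$ be the expected time until two passive robots at offset $z$ collide. The lower bounds follow from the drift of $\log(1+h(Z_t))$. On a line the robots divide the map between them, and for $d\ge3$ they remain passive. In the plane, one robot steers gently away from the other at all distances. See Appendix A.2. □

The order $1/\log L$ is the lattice counterpart of a known fact about the Bose gas (see Section 5). Our concern is whether a decentralized team can attain it.

### 4.2 Reactive Policies

**Theorem 4.2.** *If $d=2$, then $J^{\rm re}_R\asymp 1/\log(R+2)$.*

*Proof.* The upper bound truncates the MMDP policy at distance $R$. For the lower bound, steering at offset $z$ changes the drift of $h$ by at most $O(\sqrt{\kappa}/|z|)$. Steering is thus most effective when the other robot is close. A robot that cannot see its partner must average $1/|z|$ over the partner's position, and an entropy argument shows that this average is small. See Appendix A.3. □

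### 4.3 Policies with Memory

A robot that has just met its partner knows that the partner is still nearby, but not in which direction. The following policy makes use of this. Suppose the last collision took place in cell $o$, and $t$ steps ago. For $1\le t<\lfloor L/8\rfloor$, a robot in cell $x$ plays

$$u(e)=p(e)\big(1+\beta_t\,e\cdot(x-o)\big),\qquad \beta_t=\frac{\alpha}{t\,(b+\log\log(t+2))},\tag{1}$$

where $\alpha$ and $b$ are suitable constants. At all other times it is passive.

Each robot drifts away from $o$. Because the drift is linear, the *difference* of the two drifts is proportional to $X_t-Y_t$. The robots therefore repel each other, although neither knows where the other is. Our main result shows that no better use of memory exists, up to constants.

**Theorem 4.3.** *If $d=2$, then*

$$J_R\asymp\frac1{\log(R+2)+\log\log L}.$$

*The upper bound is attained by the better of the reactive policy of Theorem 4.2 and policy (1).*

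*Proof.* For the lower bound, we cut time into near and far phases. In a far phase the robots move independently, and the benefit of steering is bounded in terms of the entropy of the time and place at which the phase ends. The place contributes $O(\log(R+2))$. The duration has a tail of order $1/\log t$, and so contributes about $\sum_{t\le L^2}1/(t\log t)\asymp\log\log L$. The upper bound is a renewal computation. See Appendix A.4. □

### 4.4 Consequences

Table 1 collects the results.

Table 1: Order of the optimal cost. Ignoring the other robot costs 1.

| Policies | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Reactive | $1/L$ | $1/\log(R+2)$ | $1$ |
| Decentralized | $1/L$ | $1/(\log(R+2)+\log\log L)$ | $1$ |
| MMDP | $1/L$ | $1/\log L$ | $1$ |

In the plane, an area of fixed radius loses a factor of order $\log L/\log\log L$. The loss is bounded if and only if $R\ge L^{\Omega(1)}$. This holds for every planner, and in particular for LAPSI and MPSI with any POMDP solver.

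The value of memory is also determined. We have $J_0\asymp J^{\rm re}_{\lceil\log L\rceil}$, so memory alone is as good as sensing to distance $\log L$. Once $R\ge\log L$, memory gains only a constant factor.

The shape of the area does not matter either. Consider an area $\{(x,y):x-y\in B\}$, where $0\in B$ and $|B|=s$. If it is connected, as [9] requires, it lies within radius $2s$. Conversely, there is a disc of at most $s$ cells and radius $\Omega(\sqrt s)-O(1)$. The best such area therefore costs $\Theta(1/(\log(s+2)+\log\log L))$.

We close with three remarks on the assumptions.

- **Finite actions.** The lower bounds hold for any subset of the actions, and our policies use finitely many. For each $L$, the theorems thus hold for a finite Dec-SIMDP, whose action set grows with $L$.
- **Discounting.** Each lower bound $J\ge j$ is proved in the form $K_n\ge njL^{-d}-C_L$, uniformly over policies. By Abel summation, the same orders hold for $(1-\gamma)L^d$ times the discounted cost, once $\gamma$ is close enough to 1 for the given $L$.
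- **The steering cost.** Since $\kappa(u)\asymp\|u-p\|^2$, the results hold for any cost comparable to the squared deviation, and for any fixed positive collision penalty. It is essential that gentle steering be cheap. With the cost $\|u-p\|_1$, equation (2) and Lemma A.1 below give $J_{\rm M}\asymp1$ in the plane.

## 5 Related Work

The Dec-SIMDP grew out of interaction-driven Markov games [12]. The error bound in [9] concerns one agent facing a fixed policy of the others. It does not compare the decentralized optimum with the MMDP.

The closest guarantees are those of DeWeese and Qu. In a model with distance-based visibility, they show that the discounted loss decays exponentially in the visibility radius, and give a matching deterministic example [4]. They later introduce policies that remember agents beyond the visible range [5]. These help in many small-visibility problems, but have the same worst-case guarantee. Our results address the long-horizon regime, where that decay is absent. To our knowledge, they are the first to give the exact order of the tradeoff between radius and memory in a stochastic navigation problem.

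Exponential decay has also been proved for average rewards on fixed networks, under a weak-coupling condition [11]. Dimension-dependent limits of local feedback are known for linear consensus systems [1], where the sensing graph is fixed as well.

With full observability, entropic control of many agents is related to a many-body Schrödinger equation. This has been used for cooperative search [10] and for collision avoidance [3]. Lieb and Yngvason [8] determine the ground state energy of the dilute planar Bose gas, and note that two particles in a box have energy of order $1/(L^2\log L)$. The planar case of Theorem 4.1 is a lattice version of this fact, and our truncated logarithm is their trial function. The information constraints of Theorems 4.2 and 4.3 do not arise in that work.

Lemma A.4 is a discrete combination of two classical ideas. One is the entropy identity for time reversal [6]. The other is the Coulomb uncertainty inequality $\int f^2/|x|\le C\|f\|_2\|\nabla f\|_2$.

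## 6 Conclusion

Sparse interactions do not guarantee that small interaction areas are enough. On an open planar map, the optimal team spreads its steering over all distance scales. An area of radius $R$ gives access to about $\log R$ of these scales, and memory is worth about $\log\log L$ more.

Our results concern two robots and determine orders, not leading constants. It would be interesting to treat many robots at a small density $\rho$. We conjecture that the cost per robot and per step is then of order $\rho/(\log(R+2)+\log\log(1/\rho))$ for $R\le\rho^{-1/2}$. A proof would have to account for information relayed by third robots.

## A Proofs

The positive constants $c,C$ depend only on $d$, and $C_L$ may also depend on $L$. All may change from line to line. We write $\operatorname{Ent}$ for Shannon entropy. We use the standard inequalities

$$\tfrac12\|u-p\|_1^2\le\kappa(u)\le\sum_e\frac{(u(e)-p(e))^2}{p(e)} .$$

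### A.1 The Potential Function

Let $Q$ be the transition operator of $Z_t$ when both robots are passive. Its Fourier multiplier is $q(\theta)=(\frac12+\frac1{2d}\sum_i\cos\theta_i)^2$, and $1-q(\theta)\asymp|\theta|^2$ on $[-\pi,\pi]^d$. Summing over the nonzero frequencies of $\mathbb T$, define

$$h(z)=L^{-d}\sum_{\theta\ne0}\frac{1-\cos(\theta\cdot z)}{1-q(\theta)}.$$

Then $h\ge0$, $h(0)=0$, and

$$Qh(z)-h(z)=\mathbb I\{z=0\}-L^{-d}.\tag{2}$$

Hence passive robots at offset $z$ collide after $L^dh(z)$ steps on average.

For $d=2$, let $D(f)=\sum_{z}\sum_{e\in\mathcal E}(f(z+e)-f(z))^2$, and let $f_r(z)=\log(2+\min\{|z|,r\})$. Then

$$D(f_r)\le C\sum_{|z|\le r+1}(1+|z|)^{-2}\le C\log(2+r).\tag{3}$$

**Lemma A.1.** *We have $\max h\le CL$ if $d=1$, and $\max h\le C$ if $d\ge3$. If $d=2$, then $h(z)\asymp\log(1+|z|)$ and $|h(z+e)-h(z)|\le C/(1+|z|)$ for all $e\in\mathcal E$.*

*Proof.* The first two bounds follow from $h\le CL^{-d}\sum_{\theta\neq0}|\theta|^{-2}$. Let $d=2$. Then

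$$h(z+e)-h(z)=L^{-2}\sum_{\theta\ne0}\exp(i\theta\cdot z)\,\psi(\theta),\qquad\psi(\theta)=\frac{1-\exp(i\theta\cdot e)}{1-q(\theta)}.$$

The derivatives of $\psi$ of order $j\le2$ are $O(|\theta|^{-1-j})$. Split $\psi$ smoothly into dyadic pieces supported on $|\theta|\asymp s$. Only $s\ge c/L$ matter. Each piece involves $O(s^2L^2)$ frequencies, so it contributes $O(s)$.

For $z\ne0$, we can also sum by parts twice in a coordinate $i$ with $|z_i|\ge|z|/2$. This introduces a factor $O(L^2/|z|^2)$ and replaces the piece by its second differences, which are $O(L^{-2}s^{-3})$. So the piece also contributes $O(1/(s|z|^2))$. Summing the smaller bound over dyadic $s$ gives $C/(1+|z|)$. Summing this along a shortest path gives $h(z)\le C\log(1+|z|)$.

Finally, Cauchy–Schwarz in the Fourier expansion of any $f$ gives $(f(z)-f(0))^2\le Ch(z)D(f)$. Taking $f=f_{|z|}$ and using (3) yields $h(z)\ge c\log(1+|z|)$. □

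**Lemma A.2.** *Suppose $Z_t=z$. Conditionally on the past and on the actions $u_t,v_t$,*

$$\mathbb E\log\frac{1+h(Z_{t+1})}{1+h(z)}\le\ell_t-\frac1{L^d(1+h(z))}.\tag{4}$$

*If $d=2$ and $z\ne0$, then also*

$$\mathbb E\,h(Z_{t+1})-h(z)\le-\frac1{L^2}+C\,\frac{\sqrt{\kappa(u_t)}+\sqrt{\kappa(v_t)}}{1+|z|}.\tag{5}$$

*Proof.* By the Gibbs variational inequality, the left side of (4) is at most

$$\kappa(u_t)+\kappa(v_t)+\log\frac{1+Qh(z)}{1+h(z)}.$$

Now apply (2) and $\log(1+x)\le x$. For (5), the law of the two moves differs from the passive law by at most $\sqrt{2\kappa(u_t)}+\sqrt{2\kappa(v_t)}$ in $\|\cdot\|_1$. Apply (2) and Lemma A.1. □

### A.2 Proof of Theorem 4.1

Summing (4) from $Z_0=0$ gives $K_n\ge nL^{-d}/(1+\max h)$ for every policy. Hence

$$J_{\rm M}\ge\frac1{1+\max h}.\tag{6}$$

Together with Lemma A.1, this gives all three lower bounds. For $d\ge3$, the passive policy gives the upper bound.

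For $d=1$, let $m=\lfloor L/2\rfloor$. The robots first walk to the disjoint intervals $(0,m)$ and $(m,2m)$, at finite cost. Let $\phi(x)=|\sin(\pi x/m)|$ and $\lambda=(1+\cos(\pi/m))/2$. Each robot then plays

$$u_x(e)=\frac{p(e)\phi(x+e)}{\lambda\phi(x)},$$

which keeps it in its interval. Since $\kappa(u_x)=\mathbb E\log(\phi(x+e)/\phi(x))-\log\lambda$, the steering costs telescope to an average of $-\log\lambda=O(L^{-2})$. Thus $J\le C/L$.

For $d=2$, the upper bound is the case $R=L$ of the following lemma.

**Lemma A.3.** *If $d=2$, then $J^{\rm re}_R\le C/\log(R+2)$.*

*Proof.* For $R\le1$, use the passive policy. Otherwise let $r=\min\{R-1,L/4\}$, $f=f_r$, $\nu=f^2$ and $\mu(z)=\sum_ep(e)\nu(z+e)$. Robot 2 is passive. At offset $z$, robot 1 plays

$$u_z(e)=p(e)\,\nu(z+e)/\mu(z).$$

For $|z|>R$ this equals $p$, so the policy is reactive.

Robot 1's move carries the measure $\mu$ to $\nu$, and robot 2's move carries $\nu$ back to $\mu$. So $\mu$ is stationary for the irreducible chain $Z_t$. Its total mass is $\sum_z\nu(z)\ge\frac12L^2\log^2(2+r)$. Moreover,

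$$\mu(z)\kappa(u_z)\le\sum_ep(e)\frac{(\nu(z+e)-\nu(z))^2}{\mu(z)}\le C\sum_e(f(z+e)-f(z))^2,$$

because $(f(z+e)+f(z))^2\le C\mu(z)$. Since $\mu(0)\le C$, (3) gives

$$J\le\frac{C(1+D(f))}{\log^2(2+r)}\le\frac{C}{\log(R+2)}.\qquad\square$$

### A.3 Proof of Theorem 4.2

From now on $d=2$. The upper bound is Lemma A.3. For the lower bound, we first show that a robot cannot be concentrated near any cell unless it pays for steering or its entropy grows.

**Lemma A.4.** *Let $Y$ be a random cell and $\xi\in\mathcal E$ a random move. Set*

$$\bar\kappa=\mathbb E\,\kappa(\operatorname{law}(\xi\mid Y)),\qquad\Delta=\operatorname{Ent}(Y+\xi)-\operatorname{Ent}(Y).$$

*Then $\bar\kappa+\Delta\ge0$ and, for every cell $x$,*

$$\mathbb E\frac1{1+|Y-x|}\le C\Big(\sqrt{2\bar\kappa+\Delta}+\frac1L\Big).$$

*Proof.* Let $\rho$ and $\rho'$ be the laws of $Y$ and $Y+\xi$. The law of $(Y,\xi)$ has relative entropy $\bar\kappa$ with respect to $\rho(y)p(e)$. It has relative entropy $\bar\kappa+\Delta$ with respect to $\rho'(y+e)p(e)$. This proves the first claim. Pinsker's inequality then gives

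$$\sum_{y,e}p(e)\,|\rho(y)-\rho'(y+e)|\le2\sqrt{2\bar\kappa+\Delta}.$$

Comparing the terms $e=e_i$ and $e=0$, we obtain

$$\|\nabla\rho\|_1:=\sum_{y,i}|\rho(y+e_i)-\rho(y)|\le C\sqrt{2\bar\kappa+\Delta}.$$

Now let $U\subset\mathbb T$ have edge boundary $\partial U$. A row that meets $U$ is either contained in $U$ or contains a boundary edge. So $U$ meets at most $|\partial U|+|U|/L$ rows, and at most as many columns. Therefore

$$\sum_{y\in U}\frac1{1+|y-x|}\le C|U|^{1/2}\le C\Big(|\partial U|+\frac{|U|}L\Big).$$

Take $U=\{\rho>s\}$ and integrate over $s>0$. The left side becomes the required expectation, and the right side becomes $C(\|\nabla\rho\|_1+1/L)$. □

**Phases.** The following construction applies to any decentralized policy, and is used again in Section A.4.

Fix $n$. Conditioning on the seed, we may assume that the policy is deterministic. We may also assume that both robots are passive from time $n$ on, since this does not change $K_n$. All stopping times below then have exponential tails.

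Let $H=C_0\log(R+2)$, with $C_0$ large enough that $H\ge1$ and $h(z)\le H$ whenever $|z|\le R$. If $\max h\le2H$, then (6) already gives the lower bounds of both Theorems 4.2 and 4.3. So assume $\max h>2H$.

A *near phase* starts at time 0 and lasts until $h(Z_t)>2H$. A *far phase* then lasts until $h(Z_t)\le H$, and the two kinds of phase alternate. A near phase and the following far phase form a *cycle*. The robots are outside the interaction area throughout each far phase.

Condition on the past at the start of a near phase, and let $K^\circ$ and $T^\circ$ be its expected cost and length. Summing (4) over the phase gives $K^\circ\ge\log\frac{1+2H}{1+H}+T^\circ/(L^2(1+2H))$. Hence

$$K^\circ\ge\log\tfrac32,\qquad T^\circ\le3HL^2K^\circ.\tag{7}$$

Similarly, condition on the past at the start of a far phase, and let $T$ be its expected length. Let

$$G=\mathbb E\sum_{t\text{ in the phase}}\frac{\sqrt{\kappa(u_t)}+\sqrt{\kappa(v_t)}}{1+|Z_t|}.$$

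The phase starts with $h\le2H+C$, so summing (5) gives

$$T\le CL^2(H+G).\tag{8}$$

Finally, consider the cycles that start before time $n$. Their total length is at least $n$. Their expected total cost is at most $K_n+C_L$, because the last one is completed by passive robots. By (7), their expected number is at most $CK_n+C_L$.

**Reactive policies.** Adding (7) and (8) over these cycles yields

$$\frac n{L^2}\le CHK_n+C_L+CG_n,\qquad G_n=\mathbb E\sum_{t<n}\mathbb I\{|Z_t|>R\}\frac{\sqrt{\kappa(u_t)}+\sqrt{\kappa(v_t)}}{1+|Z_t|}.\tag{9}$$

We bound the terms of $G_n$ that involve robot 1. Those of robot 2 are symmetric.

Apply Lemma A.4 to $Y_t$ and robot 2's move, conditionally on $X_t$. Let $\delta_t$ be the resulting value of $2\bar\kappa+\Delta$, which is a function of $X_t$. By convexity of $\kappa$,

$$\mathbb E\delta_t\le2\,\mathbb E\kappa(v_t)+\operatorname{Ent}(X_t,Y_{t+1})-\operatorname{Ent}(X_t,Y_t).$$

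Next apply the first claim of Lemma A.4 to $X_t$ and robot 1's move, conditionally on $Y_{t+1}$. Given the past and robot 2's move, robot 1's move has law $u_t$. Hence

$$\operatorname{Ent}(X_t,Y_{t+1})\le\operatorname{Ent}(X_{t+1},Y_{t+1})+\mathbb E\kappa(u_t).$$

The entropies telescope, and $\sum_{t<n}\mathbb E\delta_t\le2K_n+4\log L$.

Outside the area, $u_t=\bar u_t(X_t)$ for some function $\bar u_t$. Let $w_t=\mathbb P(|Z_t|>R\mid X_t)$. An increasing and a decreasing function of $|Z_t|$ are negatively correlated, so

$$\mathbb E\Big[\frac{\mathbb I\{|Z_t|>R\}}{1+|Z_t|}\,\Big|\,X_t\Big]\le w_t\,\mathbb E\Big[\frac1{1+|Z_t|}\,\Big|\,X_t\Big]\le Cw_t\Big(\sqrt{\delta_t}+\frac1L\Big).$$

Also $\sum_{t<n}\mathbb E[w_t\,\kappa(\bar u_t(X_t))]\le K_n$. By Cauchy–Schwarz,

$$G_n\le CK_n^{1/2}\big(K_n+\log L+n/L^2\big)^{1/2}.$$

Substituting in (9) and using the inequality of arithmetic and geometric means, we get $n/L^2\le CHK_n+C_L+n/(2L^2)$. Thus $K_n\ge cn/(HL^2)-C_L$, and $J\ge c/H$. □

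### A.4 Proof of Theorem 4.3

Let $\Lambda=\log\log L$.

**Lower bound.** We keep the phases of Section A.3. The main step is the following estimate.

**Lemma A.5.** *For any decentralized policy, and conditionally on the past, a far phase with expected cost $K$ has expected length $T\le CL^2(H+\Lambda K)$.*

*Proof.* Restart the clock at the beginning of the phase, and let $\tau$ be its length. Put $\Gamma=H+G$. By (8), it suffices to prove $\Gamma\le C(H+\Lambda K)$.

During the phase, each robot observes only its own cell and the fact that it is outside the area. So $u_t$ is a function of $X_0,\dots,X_t$, and $v_t$ is a function of $Y_0,\dots,Y_t$. Let these functions drive the two robots forever. This makes the paths $X$ and $Y$ independent, without changing their joint law up to time $\tau$.

*Step 1: bounding $G$ by an entropy.* Condition on the entire path $X$. Write $\operatorname{Ent}_X$ for entropy under the conditional law, and let $w_t=\mathbb P(\tau>t\mid X)$.

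When $w_t>0$, apply Lemma A.4 to $Y_t$ and robot 2's move, conditionally on $X$ and on $\tau>t$. Call the resulting quantities $\bar\kappa_t$ and $\Delta_t$. Given $X$ and $Y_0,\dots,Y_t$, the move has law $v_t$. So convexity gives $\sum_t\mathbb E[w_t\bar\kappa_t]\le K$.

Define $U_t=Y_t$ if $\tau>t$, and $U_t=(\tau,Y_\tau)$ otherwise. The event $\{\tau>t\}$ is determined by $U_t$, and also by $U_{t+1}$. Off this event, $U_{t+1}=U_t$. On it, $U_{t+1}$ and $Y_{t+1}$ determine each other, given $X$. The chain rule therefore gives

$$w_t\Delta_t=\operatorname{Ent}_X(U_{t+1})-\operatorname{Ent}_X(U_t).$$

Now $U_0$ is constant, and $U_t$ is determined by $\tau$ and $Y_{t\wedge\tau}$. Given $X$ and $\tau$, the cell $Y_\tau$ takes at most $|\{h\le H\}|\le\exp(CH)$ values, by Lemma A.1. Thus

$$\mathbb E\operatorname{Ent}_X(U_t)\le\operatorname{Ent}(\tau)+CH+\mathbb P(\tau>t)\log L^2.$$

Letting $t\to\infty$, we obtain

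$$\sum_t\mathbb E[w_t(2\bar\kappa_t+\Delta_t)]\le2K+\operatorname{Ent}(\tau)+CH.$$

Since $u_t$ is a function of $X$, Lemma A.4 with $x=X_t$ bounds robot 1's part of $G$ by

$$C\sum_t\mathbb E\Big[w_t\sqrt{\kappa(u_t)}\Big(\sqrt{2\bar\kappa_t+\Delta_t}+\frac1L\Big)\Big].$$

We have $\sum_t\mathbb E[w_t\kappa(u_t)]\le K$ and $\sum_t\mathbb Ew_t=T\le CL^2\Gamma$. Apply Cauchy–Schwarz, and argue symmetrically for robot 2. This gives

$$G^2\le CK\big(K+\operatorname{Ent}(\tau)+\Gamma\big).\tag{10}$$

*Step 2: the tail of $\tau$.* Let $2\le t\le L^2$ and $r=t^{1/4}$. Let $\sigma$ be the first time that $|Z|\ge r$. Summing (5) up to $\sigma\wedge\tau$ gives $\mathbb Eh(Z_{\sigma\wedge\tau})\le C\Gamma$. By Lemma A.1,

$$\mathbb P(\sigma\le\tau)\le C\Gamma/\log t.$$

While $|Z|<r\le\sqrt L$, no step wraps around the torus, and the passive drift of $|Z|^2$ equals 1. Under actions $u,v$, the drift is therefore at least

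$$1-Cr\big(\sqrt{\kappa(u)}+\sqrt{\kappa(v)}\big)\ge\tfrac12-Cr^2\big(\kappa(u)+\kappa(v)\big).$$

Hence $\mathbb E[\sigma\wedge\tau]\le Cr^2(1+K)$. By Markov's inequality,

$$\mathbb P(\tau>t)\le\mathbb P(\sigma\le\tau)+\mathbb P(\sigma\wedge\tau>t)\le\frac{C\Gamma}{\log t}+\frac{C(1+K)}{\sqrt t}.$$

*Step 3: closing the estimate.* Comparison with the distribution $6/(\pi^2t^2)$ gives $\operatorname{Ent}(\tau)\le1+2\,\mathbb E\log\tau$. By Step 2,

$$\mathbb E\log\tau\le\sum_{t\ge1}\frac{\mathbb P(\tau>t)}t\le1+\sum_{t=2}^{L^2}\Big(\frac{C\Gamma}{t\log t}+\frac{C(1+K)}{t^{3/2}}\Big)+\frac T{L^2}\le C(\Lambda\Gamma+K).$$

So (10) becomes $G^2\le CK(K+\Lambda\Gamma)$, which implies $G\le C\Lambda K+\Gamma/2$. Since $\Gamma=H+G$ is finite, $\Gamma\le2H+C\Lambda K$. □

By (7) and Lemma A.5, the expected length of each cycle is at most $CL^2(H+\Lambda)$ times its expected cost. Summing over the cycles that start before time $n$ gives $n\le CL^2(H+\Lambda)(K_n+C_L)$. This proves $J_R\ge c/(H+\Lambda)$.

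**Upper bound.** In view of Lemma A.3, it suffices to show that policy (1) has cost at most $C/\Lambda$. Collisions are renewal times for this policy. Start at a collision in cell $o$, and let $\tau$ be the time of the next one. Write

$$m=\lfloor L/8\rfloor,\qquad\lambda_t=b+\log\log(t+2),\qquad\eta=\alpha/b .$$

We will choose $\eta\le\frac12$. Until $\alpha$ and $b$ are fixed in Step 3, no constant depends on them.

Up to time $m$, the displacements $W_t=X_t-o$ and $W'_t=Y_t-o$ have length at most $t$, so we may regard them as points of $\mathbb Z^2$. Since $\beta_t\le\eta/t$, each action in (1) is a probability distribution and is at least $p/2$. For $1\le n\le m$, set

$$S_t=\mathbb P(\tau>t),\qquad M_t=\mathbb E\big[|W_t|^2+|W_t'|^2;\ \tau>t\big],$$

$$A_n=1+\sum_{1\le t<n}\beta_tS_t,\qquad B_n=\sum_{1\le t<n}\beta_t^2M_t .$$

*Step 1: the cost of steering.* We have $\kappa(u_t)\le\beta_t^2|W_t|^2/4$, and likewise for robot 2. So the expected cost of a renewal period is at most $1+B_m$.

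Robot 1's move has mean $\beta_tW_t/4$ and mean square $1/2$. Therefore $M_1\le S_0$ and $M_{t+1}\le(1+\beta_t/2)M_t+S_t$. Since $\beta_t/2\le1/(4t)$,

$$M_t\le C\sum_{0\le s<t}S_s\Big(\frac t{s+1}\Big)^{1/4}.$$

Substitute this into $B_n$ and sum over $t>s$ first, using that $t\beta_t=\alpha/\lambda_t$ is decreasing. We get

$$B_n\le C\Big(\eta^2+\sum_{1\le s<n}\frac\alpha{\lambda_s}\beta_sS_s\Big)\le C\eta A_n.\tag{11}$$

*Step 2: the effect of steering.* On $\mathbb Z^2$, the passive offset walk is symmetric, irreducible and of finite range, with isotropic covariance. By [7, Section 4.4, in particular Theorem 4.4.4], it has a potential kernel $a$ satisfying

$$a(0)=0,\qquad Qa-a=\mathbb I\{z=0\},\qquad a(z)=a_1\log|z|+a_0+O(|z|^{-2}),$$

with $a_1>0$. Let $F_n=\mathbb E[a(Z_n);\tau>n]$, so that $F_1=1$.

Suppose $1\le t<m\wedge\tau$ and $Z_t=z=W_t-W_t'$. Expand the product of the two actions (1), and use the symmetry $(e,e')\mapsto(-e',-e)$ in the term linear in $W_t'$. Since $a$ has bounded increments, the conditional drift is

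$$\mathbb E\,a(Z_{t+1})-a(z)=\beta_t\,z\cdot g(z)+O\big(\beta_t^2|W_t||W'_t|\big),$$

where

$$g(z)=\sum_{e,e'}p(e)p(e')\,a(z+e-e')\,e=\frac{a_1z}{4|z|^2}+O(|z|^{-2}).$$

Thus $z\cdot g(z)\ge a_1/8-C\,\mathbb I\{|z|<r_0\}$ for some constant $r_0$.

Whenever $|Z_t|<r_0$, a collision follows within $2r_0$ steps with probability at least $c$, because all actions are at least $p/2$. So the expected number of such times before $\tau$ is at most $C$. Summing the drift and using (11),

$$F_n\ge1+\frac{a_1}8(A_n-1)-C\eta-CB_n\ge cA_n,\tag{12}$$

provided $\eta$ is a small enough constant. We fix such an $\eta$.

*Step 3: growth of $A_n$.* Since $|Z_n|\le2n$, we have $F_n\le CS_n\log(n+2)$. With (12), this gives $S_n\ge c_1A_n/\log(n+2)$ for a constant $0<c_1\le1$.

Now choose $\alpha=3/c_1$ and $b=\alpha/\eta$. Because $\lambda_{n+1}-\lambda_n\le1/(n\log(n+2))\le\lambda_n$, for $n<m$ we have

$$\frac{A_{n+1}}{A_n}\ge1+\frac3{\lambda_n\,n\log(n+2)}\ge1+3\,\frac{\lambda_{n+1}-\lambda_n}{\lambda_n}\ge\Big(\frac{\lambda_{n+1}}{\lambda_n}\Big)^2.$$

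So $A_n/\lambda_n^2$ is nondecreasing. This has two consequences. First, $1=A_1\le CA_m/\lambda_m$. Second,

$$\sum_{1\le s<m}\frac{\beta_sS_s}{\lambda_s}\le2\sum_{1\le s<m}\frac{A_{s+1}-A_s}{\lambda_{s+1}}\le\frac{2\sqrt{A_m}}{\lambda_m}\sum_{1\le s<m}\frac{A_{s+1}-A_s}{\sqrt{A_{s+1}}}\le\frac{4A_m}{\lambda_m}.$$

By (11), the expected cost of a renewal period is at most $CA_m/\lambda_m$.

*Step 4: the length of a period.* From time $m$ until the next collision, the robots are passive. By Lemma A.1, $h(z)\ge c\,a(z)$ for $|z|\le2m$. So (2) and (12) give

$$\mathbb E\tau\ge L^2\,\mathbb E[h(Z_m);\tau>m]\ge cL^2F_m\ge cL^2A_m .$$

The renewal reward theorem now yields $J\le C/\lambda_m\le C/\Lambda$. □
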